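# A short proof of sparse recovery by IHT from subexponential measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart and Lecué proved that a variant of iterative hard thresholding, driven by the signs of the residual, recovers sparse vectors stably and robustly under a restricted isometry property with inner norm $\ell_1$. This note gives a short, self-contained proof of their theorem, with the same algorithm and the same parameters. Instead of analyzing the subgradient step and the thresholding step separately, we write one identity for the decrease of the squared error and bound its three terms. The argument also provides an explicit error constant and a better convergence rate.

*Key words and phrases:* compressive sensing, iterative hard thresholding, subgradient method, restricted isometry property, subexponential measurements.

*AMS classification:* 65F10, 15A29, 94A12.

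The goal of compressive sensing is to reconstruct a nearly $s$-sparse vector $\mathbf{x}\in\mathbb{R}^N$ from $m\ll N$ measurements $\mathbf{y}=\mathbf{A}\mathbf{x}+\mathbf{e}\in\mathbb{R}^m$. When $\mathbf{A}$ has independent, identically distributed, centered subexponential entries, the optimal number $m\asymp s\ln(eN/s)$ of rows is in general too small for the classical restricted isometry property [1]. A substitute was found in [3]: after normalization, it is highly likely that

$$
(1-\delta)\,|||\mathbf{z}|||\le\|\mathbf{A}\mathbf{z}\|_1\le(1+\delta)\,|||\mathbf{z}|||\qquad\text{for all $s$-sparse }\mathbf{z}\in\mathbb{R}^N. \tag{1}
$$

The norm $|||\cdot|||$ is determined by the distribution of the entries and satisfies, for some constants $\beta\ge\alpha>0$,

$$
\alpha\|\mathbf{z}\|_2\le|||\mathbf{z}|||\le\beta\|\mathbf{z}\|_2\qquad\text{for all }\mathbf{z}\in\mathbb{R}^N. \tag{2}
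$$

We write $\delta_s$ for the least $\delta$ in (1) and set $\gamma:=\beta/\alpha$. Everything below is deterministic and applies to any norm obeying (2).

Foucart and Lecué [4] adapted iterative hard thresholding [2] to this setting through the scheme

$$
\mathbf{x}^0=\mathbf{0},\qquad \mathbf{x}^{n+1}=H_{\kappa s}\big(\mathbf{x}^n+\nu_n\mathbf{A}^*\mathrm{sgn}(\mathbf{y}-\mathbf{A}\mathbf{x}^n)\big), \tag{3}
$$

with parameters

$$
\kappa:=\lceil16\gamma^4\rceil,\qquad \nu_n:=\frac{\|\mathbf{y}-\mathbf{A}\mathbf{x}^n\|_1}{\beta^2}. \tag{4}
$$

The operator $H_k$ retains $k$ entries of largest magnitude, with ties broken arbitrarily, and zeroes out the rest. It is the identity if $k\ge N$. As usual, $\mathbf{x}_S$ agrees with $\mathbf{x}$ on $S$ and vanishes on the complement $\overline{S}$. We shall prove the main theorem of [4] in the following slightly stronger form.

**Theorem 1.** Suppose that $\mathbf{A}\in\mathbb{R}^{m\times N}$ satisfies $\delta_{2\kappa s}\le1/8$, as it does under the hypothesis $\delta_{(2\kappa+1)s}<1/8$ of [4]. Given $\mathbf{x}\in\mathbb{R}^N$ and $\mathbf{e}\in\mathbb{R}^m$, let $(\mathbf{x}^n)_{n\ge0}$ be generated by (3)-(4) from $\mathbf{y}=\mathbf{A}\mathbf{x}+\mathbf{e}$. Then, for every index set $S$ of size $s$ and every $n\ge0$,

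$$
\|\mathbf{x}_S-\mathbf{x}^n\|_2^2\le\theta^n\|\mathbf{x}_S\|_2^2+\frac{112}{\alpha^2}\|\mathbf{A}\mathbf{x}_{\overline{S}}+\mathbf{e}\|_1^2,\qquad\theta:=1-\frac{1}{8\gamma^2-2}\in(0,1). \tag{5}
$$

In particular, the sequence is bounded and each of its cluster points $\mathbf{x}^\sharp$ satisfies

$$
\|\mathbf{x}_S-\mathbf{x}^\sharp\|_2\le\frac{11}{\alpha}\|\mathbf{A}\mathbf{x}_{\overline{S}}+\mathbf{e}\|_1. \tag{6}
$$

**Remark.** We first compare the statement and its proof with earlier work.

(i) The constant obtained by following the argument of [4] grows like $\gamma^3/\alpha$, against $11/\alpha$ in (6). The error decays at the rate $\sqrt{\theta}\le1-1/(16\gamma^2-4)$, against $1-1/(16\gamma^4)$ in [4].

(ii) The proof in [4] multiplies an expansion factor for $H_{\kappa s}$ by a contraction factor for the subgradient step. The first factor is quoted from [12], where it comes from solving an extremal problem. The second takes four steps:

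- restricting the update to a union of three supports;
- bounding the norm of the restricted subgradient by duality;
- proving contraction for an auxiliary noiseless stepsize;
- perturbing back to the true stepsize.

The first factor can be obtained more cheaply from [6], as in [10], but this leaves the four steps in place. The low-rank analysis in [5] also multiplies two such factors. The proof below uses neither factor and none of the four steps. It never estimates the error of the unthresholded vector, and it applies each side of the restricted isometry property just once.

(iii) Our only auxiliary fact, Lemma 2, is the relative concavity bound of Liu and Barber [8, Lemma 1]. It is a short count, which we give in full. The idea of analyzing thresholded iterations through this inner product is also theirs, and it is combined with adaptive stepsizes in [11]. The convergence theorems of [8, 11] assume restricted smoothness of the objective, so they do not cover $\mathbf{z}\mapsto\|\mathbf{y}-\mathbf{A}\mathbf{z}\|_1$. Tracking the squared error under a stepsize proportional to the residual goes back to Polyak [9]. Relatives of (3) are studied in [7, 13, 14]. We know [7, 13] only through the account in [14] and have not compared their proofs with ours.

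Here is the counting lemma. It says that the part discarded by thresholding has a small inner product with the error left after thresholding.

**Lemma 2.** Let $\mathbf{x},\mathbf{v}\in\mathbb{R}^N$ and let $S$ be an index set of size $s$. The vectors $\mathbf{w}:=\mathbf{x}_S-H_{\kappa s}(\mathbf{v})$ and $\mathbf{h}:=\mathbf{v}-H_{\kappa s}(\mathbf{v})$ satisfy

$$
2\langle\mathbf{w},\mathbf{h}\rangle\le\frac{\|\mathbf{w}\|_2^2}{\sqrt{\kappa}}. \tag{7}
$$

*Proof.* We may assume that $t:=\|\mathbf{h}\|_\infty>0$. The support $K$ of $H_{\kappa s}(\mathbf{v})$ then has size $\kappa s$, so $|K\setminus S|=\kappa s-|K\cap S|\ge\kappa|S\setminus K|$. Since $\mathbf{h}$ vanishes on $K$ and $|w_j|=|v_j|\ge t$ on $K\setminus S$,

$$
\kappa\|\mathbf{h}_S\|_2^2\le\kappa|S\setminus K|\,t^2\le|K\setminus S|\,t^2\le\|\mathbf{w}_{\overline{S}}\|_2^2.
$$

As $\mathbf{w}$ is supported on $S\cup K$, we get $2\langle\mathbf{w},\mathbf{h}\rangle=2\langle\mathbf{w}_S,\mathbf{h}_S\rangle\le2\|\mathbf{w}_S\|_2\|\mathbf{w}_{\overline{S}}\|_2/\sqrt{\kappa}\le\|\mathbf{w}\|_2^2/\sqrt{\kappa}$. □

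The theorem now follows from a single expansion of a square.

*Proof of Theorem 1.* Since $(7/8)^2\ge3/4$ and $(9/8)^2\le4/3$, (1) and (2) give

$$
\tfrac34\alpha^2\|\mathbf{z}\|_2^2\le\|\mathbf{A}\mathbf{z}\|_1^2\le\tfrac43\beta^2\|\mathbf{z}\|_2^2\qquad\text{for all $2\kappa s$-sparse }\mathbf{z}. \tag{8}
$$

Fix $n$ and let $\mathbf{u}:=\mathbf{x}_S-\mathbf{x}^n$ and $\mathbf{w}:=\mathbf{x}_S-\mathbf{x}^{n+1}$ be the old and new errors. Both $\mathbf{u}$ and $\mathbf{u}-\mathbf{w}=\mathbf{x}^{n+1}-\mathbf{x}^n$ are $2\kappa s$-sparse. Set $\boldsymbol{\sigma}:=\mathrm{sgn}(\mathbf{y}-\mathbf{A}\mathbf{x}^n)$ and

$$
r:=\|\mathbf{y}-\mathbf{A}\mathbf{x}^n\|_1,\qquad q:=\|\mathbf{A}(\mathbf{u}-\mathbf{w})\|_1,\qquad\varepsilon:=\|\mathbf{y}-\mathbf{A}\mathbf{x}_S\|_1=\|\mathbf{A}\mathbf{x}_{\overline{S}}+\mathbf{e}\|_1.
$$

If $\mathbf{h}$ is the part discarded by $H_{\kappa s}$ in (3), then $\mathbf{u}-\mathbf{w}=(r/\beta^2)\mathbf{A}^*\boldsymbol{\sigma}-\mathbf{h}$. Hence $\|\mathbf{u}\|_2^2-\|\mathbf{w}\|_2^2=\|\mathbf{u}-\mathbf{w}\|_2^2+2\langle\mathbf{w},\mathbf{u}-\mathbf{w}\rangle$ becomes

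$$
\beta^2\big(\|\mathbf{u}\|_2^2-\|\mathbf{w}\|_2^2\big)=\beta^2\|\mathbf{u}-\mathbf{w}\|_2^2+2r\langle\mathbf{A}\mathbf{w},\boldsymbol{\sigma}\rangle-2\beta^2\langle\mathbf{w},\mathbf{h}\rangle. \tag{9}
$$

We bound the three terms on the right:

- $\beta^2\|\mathbf{u}-\mathbf{w}\|_2^2\ge\frac34q^2$, by (8);
- $\langle\mathbf{A}\mathbf{w},\boldsymbol{\sigma}\rangle\ge r-q-\varepsilon$, because $\mathbf{A}\mathbf{w}=(\mathbf{y}-\mathbf{A}\mathbf{x}^n)-\mathbf{A}(\mathbf{u}-\mathbf{w})-(\mathbf{y}-\mathbf{A}\mathbf{x}_S)$ and $\|\boldsymbol{\sigma}\|_\infty\le1$;
- $2\beta^2\langle\mathbf{w},\mathbf{h}\rangle\le\frac14\alpha^2\|\mathbf{w}\|_2^2$, by Lemma 2 and $\sqrt{\kappa}\ge4\gamma^2$.

Inserting these bounds in (9) and completing squares, we find

$$
\begin{aligned}
\beta^2\big(\|\mathbf{u}\|_2^2-\|\mathbf{w}\|_2^2\big)+\tfrac14\alpha^2\|\mathbf{w}\|_2^2
&\ge\tfrac34q^2+2r(r-q-\varepsilon)\\
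&=\tfrac12(r+\varepsilon)^2-14\varepsilon^2+\tfrac1{12}(3q-4r)^2+\tfrac16(r-9\varepsilon)^2\\
&\ge\tfrac38\alpha^2\|\mathbf{u}\|_2^2-14\varepsilon^2,
\end{aligned}
$$

where the last step uses $r+\varepsilon\ge\|\mathbf{A}\mathbf{u}\|_1$ and (8). After multiplication by $8/\alpha^2$, this reads $(8\gamma^2-2)\|\mathbf{w}\|_2^2\le(8\gamma^2-3)\|\mathbf{u}\|_2^2+112\varepsilon^2/\alpha^2$, that is,

$$
\|\mathbf{x}_S-\mathbf{x}^{n+1}\|_2^2\le\theta\,\|\mathbf{x}_S-\mathbf{x}^n\|_2^2+(1-\theta)\,\frac{112\,\varepsilon^2}{\alpha^2}. \tag{10}
$$

Induction on $n$ gives (5). Passing to the limit along a subsequence gives (6), since $112<11^2$. □

**Remark.** Dispensing with the restriction to a union of supports also helps in low-rank recovery. That step fails for matrices, which led the authors of [5] to add a second thresholding, applied to the subgradient (see [5, footnote 3]). With the stepsize (4), the proof above shows that this addition is unnecessary. We claim no priority for this conclusion, as [13] also treats low-rank constraints.

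To see it, replace sparsity by rank, $\|\cdot\|_2$ by the Frobenius norm, $H_{\kappa s}$ by the truncated singular value decomposition, and $\mathbf{x}_S$ by a matrix $\mathbf{X}$ of rank at most $s$. Take $\kappa:=\lceil64\gamma^4\rceil+1$ and assume (8) for matrices of rank at most $2\kappa s$. Only the use of Lemma 2 needs a new justification.

Put $\mathbf{W}:=\mathbf{X}-H_{\kappa s}(\mathbf{V})$ and $\mathbf{D}:=\mathbf{V}-H_{\kappa s}(\mathbf{V})$. Let $t$ be the operator norm of $\mathbf{D}$ and $\mathbf{P}$ the orthogonal projector onto its column space. Since $\mathbf{P}\mathbf{W}=\mathbf{P}\mathbf{X}$ has rank at most $s$, we have $\langle\mathbf{W},\mathbf{D}\rangle_F=\langle\mathbf{P}\mathbf{W},\mathbf{D}\rangle_F\le t\sqrt{s}\,\|\mathbf{W}\|_F$. By the Eckart–Young theorem, $\|\mathbf{W}\|_F^2$ is at least the sum of the squared singular values of $H_{\kappa s}(\mathbf{V})$ beyond the $s$ largest, hence at least $(\kappa-1)s\,t^2$. Therefore

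$$
2\beta^2\langle\mathbf{W},\mathbf{D}\rangle_F\le\frac{2\beta^2}{\sqrt{\kappa-1}}\|\mathbf{W}\|_F^2\le\tfrac14\alpha^2\|\mathbf{W}\|_F^2.
$$

This is the bound required for the third term of (9), so (5) and (6) hold with the same constants, the error term being $\|\mathbf{y}-\mathbf{A}(\mathbf{X})\|_1$.
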